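\documentclass[journal]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}
\DeclareMathOperator*{\argmin}{argmin}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\Bin}{Bin}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Err}{\mathcal{E}}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}

\begin{document}

\title{The Exact Price of Convexity in Plug-and-Play Sparse Interpolation}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Microscope images with repeated structures can be recovered from a small fraction of their pixels. The plug-and-play (P\&P) algorithm solves this problem with guaranteed global convergence when its denoiser comes from a convex prior. However, convex priors are commonly thought unable to express repetition at unknown locations.

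In this paper, we determine how much accuracy convexity can cost. Let $e(q)$ be the Bayes error for predicting missing pixels at sampling rate $q$. For every distribution of digitized images, some fixed convex prior comes arbitrarily close at rate $p$ to the error $p^{-1}\int_0^p e(q)\,dq$, or does better. Conversely, every error curve is approximated by a distribution on which no convex prior improves on this value, up to an arbitrarily small amount. The upper bound follows from an explicit convex prior that reproduces any smooth sequential predictor, including causal non-local means with fully adaptive weights, for all masks and all data. It can be implemented by a denoiser with a symmetric doubly stochastic gradient. Finally, we prove that such operators cannot remove more than a fixed fraction of the noise from a crystal of unknown period. They can therefore be excellent non-local priors although they are necessarily poor non-local denoisers.
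\end{abstract}

\begin{IEEEkeywords}
Plug-and-play, convex regularization, sparse interpolation, non-local means, doubly stochastic gradient, fundamental limits.
\end{IEEEkeywords}

\section{Introduction}

\IEEEPARstart{S}{canning} electron microscopes can save time by visiting only a few pixels and leaving the rest to be computed. The specimen often holds many copies of a few particles, so the best evidence about a missing pixel may lie far away from it. Neither the particles nor their positions are known beforehand.

The plug-and-play (P\&P) method \cite{venkat} brings denoisers such as non-local means (NLM) \cite{buades} to bear on this problem. Sreehari et al.\ \cite{sreehari} gave conditions for its convergence. They require the gradient of the denoiser to be doubly stochastic, and use Moreau's theorem \cite{moreau} to obtain an underlying convex prior. Yet they also describe the modeling of distant similar particles as intrinsically non-convex. They reconcile the two by adapting the NLM weights for some iterations and then freezing them, so their guarantee starts only after the repetitions have been found. This leaves open how well a prior that is convex, and fixed before the data are seen, can do the whole job.

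Later work has confirmed the difficulty for the usual denoisers. Chan et al.\ \cite{chan} found that adaptive NLM can be expansive, and Reehorst and Schniter \cite{reehorst} showed that common denoisers lack a symmetric gradient. Gavaskar et al.\ \cite{gavaskar} extended the theory of frozen kernels. Hurault et al.\ \cite{hurault} gave up convexity and proved convergence to stationary points.

The limits of convex priors have mostly been studied in other settings. Celentano and Montanari \cite{celentano} proved a gap between convex and Bayes estimation for Gaussian designs and signals with independent entries, and Tan et al.\ \cite{tan} gave lower bounds for rotationally invariant designs. Traonmilin et al.\ \cite{traonmilin} and Leong et al.\ \cite{leong} identified optimal regularizers under geometric and likelihood criteria. Chambolle et al.\ \cite{chambolle} proposed a convex relaxation that learns repeated atoms from incomplete images. We know of no result that compares convex and Bayes interpolation for an arbitrary image distribution.

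In this paper, we give such a comparison and show that it is exact in the worst case: convexity replaces the Bayes error at sampling rate $p$ by its average over the rates between $0$ and $p$. We show that the doubly stochastic condition costs nothing further in interpolation, and that in denoising it rules out adaptation to unknown repetition.

Several ingredients are borrowed. Geometrically decreasing weights are a standard way to impose priorities, and they produce triangular maps in optimal transport \cite{carlier}. Averaging an error curve relates filtering to smoothing in Gaussian noise \cite{guo}, and it appears in the area theorem for erasure channels \cite{ashikhmin}. Our bound for repeated particles uses the halving algorithm \cite{littlestone} with randomly revealed labels \cite{helmbold}. The converse combines the Loomis--Whitney inequality \cite{loomis} with a variant of the uniform law of large numbers for convex sets \cite{rao}. The denoising bound was suggested by Razborov's theorem on submodular complexity measures \cite{razborov} and by the use of conditioning to remove correlations \cite{raghavendra}.

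\section{Plug-and-Play Framework for Sparse Interpolation}
\label{sec:framework}

A \emph{source} is a pair $(X,Y)$ of random vectors in $\R^N$ taking finitely many values. Here $X$ is the image and $Y$ is the digitized record that a complete scan would give. Their joint law is arbitrary, and the source is \emph{noise-free} if $Y=X$. We observe $Y$ only on a mask $\Omega\subseteq\{1,\dots,N\}$. The random mask $\Omega_p$ contains each pixel with probability $p$, independently of the other pixels and of the source.

A \emph{convex prior} is a proper closed convex function $s:\R^N\to\R\cup\{+\infty\}$. It may include constraints such as positivity. It may depend on the law of the source and on $p$, but not on the mask or the data. Its interpolant is
\begin{equation}
\label{eq:map}
\hat x_s(\Omega,y)=\argmin_{z\,:\,z_\Omega=y_\Omega}s(z),
\end{equation}
and its error is
\begin{equation}
\Err_s(p)=\E\sum_{i\notin\Omega_p}\big(\hat x_{s,i}(\Omega_p,Y)-X_i\big)^2 .
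\end{equation}
If \eqref{eq:map} has several minimizers, we take the one of least norm. If it has none of finite cost, the error is infinite.

Let $F$ be the inversion operator that overwrites the pixels in $\Omega$ with their recorded values. Given a denoiser $H$, the P\&P algorithm starts from an image $v$ and $u=0$, and repeats
\begin{equation}
\label{eq:pnp}
x\leftarrow F(v-u),\quad v\leftarrow H(x+u),\quad u\leftarrow u+x-v .
\end{equation}
Suppose that $H$ is the proximal mapping
\[
H(w)=\argmin_z\{\tfrac12\|z-w\|^2+s(z)\}
\]
of a finite convex function $s$, and that \eqref{eq:map} has a unique minimizer. Then $v$ converges to that minimizer from every starting image \cite{eckstein}.

We call $H$ \emph{admissible} if it is continuously differentiable and $\nabla H$ is everywhere symmetric and doubly stochastic, with eigenvalues in $(0,1]$. These are the properties used in the convergence proof of \cite{sreehari}. Symmetry and the eigenvalue condition do not follow from nonnegative entries and unit row and column sums, so we require them separately. Every admissible denoiser is the proximal mapping of a convex prior \cite{moreau}.

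Our benchmark is the \emph{Bayes error curve}
\begin{equation}
e(q)=\sum_{i=1}^N\E\,\Var\big(X_i\,\big|\,\Omega_q\setminus\{i\},\,Y_{\Omega_q\setminus\{i\}}\big).
\end{equation}
It is continuous and nonincreasing on $[0,1]$. Each pixel is missing with probability $1-p$, so the least error of any interpolation method is $(1-p)e(p)$. We write
\begin{equation}
\bar e(p)=\frac1p\int_0^p e(q)\,dq .
\end{equation}

\section{Accuracy of the Plug-and-Play Algorithm}

The following theorem identifies the best guarantee for convex priors that can be given in terms of the Bayes error curve. A \emph{reference pixel} is one extra pixel, appended to the image, whose value is known to be zero.

\begin{theorem}
\label{thm:main}
Let $\epsilon>0$. Then the following results hold:
\begin{enumerate}
\item For every source and every $p\in(0,1)$, there is a smooth, strongly convex prior $s$ with
\[
\Err_s(p)\le(1-p)\,\bar e(p)+\epsilon .
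\]
\item Once a reference pixel is appended, there is an admissible denoiser for which the P\&P algorithm converges to the interpolant of this prior, for all masks, data and starting images.
\item For every continuous nonincreasing $f:[0,1]\to[0,\infty)$, there is a noise-free source with $\max_q|e(q)-f(q)|\le\epsilon$ such that every convex prior $s$ satisfies
\[
\Err_s(p)\ge(1-p)\,\bar e(p)-\epsilon\quad\text{for all }p\in(0,1).
\]
\end{enumerate}
\end{theorem}

Results 1 and 2 are proved in Appendix~\ref{app:upper}, and result 3 in Appendix~\ref{app:lower}.

The idea of the upper bound is that a convex prior can fill in pixels one after another, each time using the samples it has already passed. In a random order, a pixel that lies a fraction $t$ of the way through is predicted from samples of density $tp$. Averaging over $t$ gives $\bar e(p)$.

The lower bound must cover all convex functions, most of which have no such order. It uses images that are determined by any $k$ of their pixels. We show that, for any convex prior and a typical image, any set of at least $k$ samples contains $k$ that the prior fails to predict from the others. A Laplace distribution of gray levels makes each failure as costly, on average, as a blind guess.

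Three cases show the range of the theorem.
\begin{enumerate}
\item If $e(q)\le Cq^{-a}$ with $0\le a<1$, then $\bar e(p)\le Cp^{-a}/(1-a)$. Convex priors attain every such rate, whatever structure is responsible for it.
\item If $e(q)\le C/q$, then $\bar e(p)\le (C/p)(1+\ln(p\,e(0)/C))$ for $p\ge C/e(0)$. By result 3, the logarithm cannot be removed.
\item If $e$ falls abruptly from $e(0)$ to zero at a rate $p_0$, then $\bar e(p)\approx e(0)p_0/p$ beyond $p_0$. Every convex prior may then have a substantial error where the Bayes error is negligible.
\end{enumerate}
Result 3 concerns the worst source with a given curve. Its sources have very finely spaced gray levels, and a particular source may allow a smaller error.

\section{Non-Local Prediction with a Convex Prior}

Assign to each pixel $i$ a stage $c(i)\in\{1,\dots,J\}$ and a predictor $\theta_i:\R^N\to\R$. The \emph{sequential interpolant} $z^*$ is computed stage by stage from
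\begin{equation}
\label{eq:seq}
z^*_i=\begin{cases}y_i,&i\in\Omega,\\ \theta_i(z^*),&i\notin\Omega.\end{cases}
\end{equation}
The next theorem, proved in Appendix~\ref{app:seq}, turns this recursion into a single convex cost function.

\begin{theorem}
\label{thm:seq}
Let the predictors meet the following conditions for some $L\ge1$:
\begin{enumerate}
\item $\theta_i(z)$ depends only on the pixels $j$ with $c(j)<c(i)$;
\item $\theta_i$ is twice continuously differentiable, with $|\theta_i|\le1$, $|\partial_j\theta_i|\le L$ and $\|\nabla^2\theta_i\|_{\rm op}\le L$.
\end{enumerate}
Put $\delta=1/(4NL)$ and
\begin{equation}
\label{eq:prior}
s(z)=\sum_{i=1}^N\delta^{c(i)}\Big(|z_i-\theta_i(z)|+\frac{z_i^2}{4}\Big).
\end{equation}
Then the following results hold:
\begin{enumerate}
\item $s$ is strongly convex, and $\hat x_s(\Omega,y)=z^*$ for every mask $\Omega$ and every $y\in\R^N$.
\item If $y$ and the starting image lie in $[-1,1]^N$, the P\&P iterates for the proximal mapping of $s$ satisfy
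\[
\sum_{k\ge1}\|v^{(k)}-z^*\|^2\le 8N(4NL)^J .
\]
\item Replacing $|r|$ by $\sqrt{r^2+\gamma^2}$ in \eqref{eq:prior} gives a twice continuously differentiable, strongly convex prior. Its interpolant tends to $z^*$ as $\gamma\downarrow0$, uniformly in $\Omega$ and $y$.
\end{enumerate}
\end{theorem}

The predictors need not be convex, monotone or non-expansive. For example, take the raster order $c(i)=i$, set $\theta_1=0$, and let
\[
\theta_i(z)=\frac{\sum_{j<i}w_{ij}\,\phi(z_j)}{\sum_{j<i}w_{ij}},\qquad
w_{ij}=e^{-\|P_i-P_j\|^2/h^2}.
\]
Here $\phi:\R\to[-1,1]$ is a smooth saturation with bounded derivatives that equals the identity on $[-\frac12,\frac12]$, and $P_i$ is the part of a zero-padded patch of $\phi(z)$ that precedes pixel $i$. This is causal NLM, a soft form of exemplar-based synthesis \cite{wei}. The denominators are bounded away from zero, so the conditions hold. The prior \eqref{eq:prior} is therefore convex even though its weights $w_{ij}$ are functions of the unknown image and are never frozen.

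\section{Denoisers with Doubly Stochastic Gradient}

We first show that admissibility places no further limit on interpolation.

\begin{lemma}
\label{lem:dsg}
Let $s$ be twice continuously differentiable with $\nabla^2s\succeq\mu I$ for some $\mu>0$. Then the proximal mapping of
\[
\tilde s(z_0,z)=(N/\mu)\,s(z-z_0\one)
\]
is admissible on $\R^{N+1}$. With $z_0$ as the reference pixel, $\tilde s$ and $s$ have the same interpolants.
\end{lemma}

\begin{proof}
The Hessian $T$ of $\tilde s$ satisfies $T\one=0$. For $u\perp\one$,
\[
u^tTu\ge N\sum_{i=0}^N(u_i-u_0)^2\ge N\|u\|^2 .
\]
By the inverse function theorem, the proximal mapping is continuously differentiable with gradient $(I+T)^{-1}$. This matrix is symmetric, fixes $\one$, and has eigenvalues in $(0,1]$. It differs from $\one\one^t/(N+1)$ by a matrix of operator norm at most $1/(N+1)$, so its entries are nonnegative. Finally, $\tilde s(0,\cdot)$ is a positive multiple of $s$.
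\end{proof}

This operator smooths very heavily and would be useless as a stand-alone denoiser. The next theorem shows that no admissible operator is a good non-local denoiser.

Consider square images of side $\ell(\ell+1)$, so that $N=\ell^2(\ell+1)^2$. For $a>0$, let $\mathcal X_\ell$ consist of the zero image and all $\{-a,a\}$-valued images that have period $\ell$ along both axes or period $\ell+1$ along both axes. These are crystals with an unknown unit cell and two possible lattice constants. Each has at least $\ell^2$ copies of its cell.

\begin{theorem}
\label{thm:denoise}
Let $H$ be continuously differentiable, and let $\nabla H$ be everywhere symmetric, with nonnegative entries and row sums at most one. Let $Z$ be standard white Gaussian noise. Then for all $\ell\ge1$ and $\sigma>0$,
\[
\max_{x\in\mathcal X_\ell}\frac1N\,\E\|H(x+\sigma Z)-x\|^2\ge\Big(\frac{\min(a,\sigma)}{132}\Big)^2 .
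\]
\end{theorem}

The proof is in Appendix~\ref{app:denoise}. We have not optimized the constant; what matters is that it does not depend on the number of copies. If the period is known, averaging the copies is a doubly stochastic filter with error at most $\sigma^2/\ell^2$. If it is unknown, projecting onto the span of $\mathcal X_\ell$ has error at most $2\sigma^2/\ell^2$. Thus no redesign of the weights in \cite{sreehari} can give a single admissible operator that denoises this class consistently.

The hypothesis covers admissible denoisers with a reference pixel held at zero. It also covers the proximal mapping of any Markov random field cost $\sum\psi_{ij}(z_i-z_j)+\sum\psi_i(z_i)$ with smooth convex potentials, however long its interactions. In that case $\nabla H$ is the inverse of a symmetric M-matrix whose row sums are at least one.

\section{Results for Repeated Particles and Sparse Tilts}

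\subsection{Repeated particles}

For a finite class of images, one prior serves every image and every sampling rate.

\begin{corollary}
\label{cor:class}
For every nonempty finite set $\mathcal S\subset\R^N$, there is a strongly convex prior $s$ such that, for all $x\in\mathcal S$ and $p\in(0,1)$,
\[
\E\,\#\{i:\hat x_{s,i}(\Omega_p,x)\ne x_i\}\le\frac{1-p}{p}\log_2|\mathcal S| .
\]
\end{corollary}

\begin{proof}
Scale the gray levels into $[-1,1]$ and take $c(i)=i$. Given gray levels $z_1,\dots,z_{i-1}$, let $\mathcal S_i$ be the set of images in $\mathcal S$ that agree with $z$ at each $j<i$ for which $z_j\ne\theta_j(z)$. Let $\theta_i(z)$ be a most frequent value of pixel $i$ in $\mathcal S_i$, or any gray level if $\mathcal S_i$ is empty. Extend $\theta_i$ from this finite set by smooth bumps with disjoint supports, and apply Theorem~\ref{thm:seq}.

Along the recursion \eqref{eq:seq}, the true image stays in $\mathcal S_i$. Call $i$ a miss if $\theta_i(z^*)\ne x_i$. This event depends only on the mask before $i$. A sampled miss gives $|\mathcal S_{i+1}|\le|\mathcal S_i|/2$, so $p$ times the expected number of misses is at most $\log_2|\mathcal S|$. The wrong pixels are the unsampled misses, whose expected number is $1-p$ times that of all misses.
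\end{proof}

Suppose that an image is made by placing at most $K$ copies of $r$ unknown particles on a known background. Each particle has $d$ pixels with $G$ gray levels, each copy has one of $O$ orientations, and overlaps follow any fixed rule. Then
\[
\log_2|\mathcal S|\le rd\log_2G+K\log_2(1+rON).
\]
The content of each particle is counted only once, and the fraction of wrong pixels tends to zero when $pN$ is large compared with this description length.

By result 3 of Theorem~\ref{thm:seq} and Lemma~\ref{lem:dsg}, an admissible denoiser gives the same reconstruction after rounding to the nearest gray level. On the crystals $\mathcal X_\ell$, its expected fraction of wrong pixels is at most $2/(p\ell^2)$. Theorem~\ref{thm:denoise} shows that the denoising error of the same operator stays bounded away from zero.

\subsection{Sparse tilts}

Consider the finite Radon transform on an $n\times n$ grid with $n$ prime \cite{matus}. The image space is the orthogonal sum of the constant images and $n+1$ subspaces, one per tilt. Each projection measures the mean and the component in its own subspace. Assume that the mean is known and that each tilt is acquired independently with probability $p$. Define $e(q)$ by leaving out one tilt at a time.

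Result 1 of Theorem~\ref{thm:main} then holds for the squared error in the unmeasured subspaces, which is the whole image error for noise-free data. To see this, repeat Appendix~\ref{app:upper} in orthonormal coordinates adapted to the subspaces. Give the mean an initial stage of its own, and give all coordinates of one tilt the same random stage. This argument does not cover geometries with further linear dependence among the projections.

\section{Conclusions}

A fixed convex prior can find and use non-local redundancy in sparse interpolation, and it can be implemented under the denoiser conditions of \cite{sreehari}. In the worst case, its cost is exactly the replacement of $e(p)$ by $\bar e(p)$. The same conditions prevent the operator from adapting to repetition as a denoiser, so denoising quality can be a poor guide to the quality of a P\&P prior.

These results concern attainable accuracy, and we have not tested the priors numerically. Evaluating \eqref{eq:prior} costs as much as evaluating its predictors, which is cheap for causal NLM but may be expensive for Bayes prediction. Our iteration bound is polynomial for a fixed number of stages and exponential in that number.

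\appendices

\section{Proof of the Sequential Prior Theorem}
\label{app:seq}

Write $\omega_i=\delta^{c(i)}$, $r_i(z)=z_i-\theta_i(z)$ and $\mu=\delta^J/4$. For each pixel $j$,
\begin{equation}
\label{eq:tail}
L\sum_{i:\,c(i)>c(j)}\omega_i\le NL\delta\,\omega_j=\omega_j/4 .
\end{equation}

We begin with result 1. For $g\in[-1,1]^N$, define
\[
s_g(z)=\sum_i\omega_i\big(g_ir_i(z)+z_i^2/4\big).
\]
The two conditions and \eqref{eq:tail} give
\begin{align*}
u^t\nabla^2s_g\,u&\ge\frac12\sum_j\omega_ju_j^2-L\sum_i\omega_i\sum_{j:\,c(j)<c(i)}u_j^2\\
&\ge\frac14\sum_j\omega_ju_j^2\ge\mu\|u\|^2 .
\end{align*}
Hence $s=\max_gs_g$ is $\mu$-strongly convex.

Now choose a particular $g$. For $j\in\Omega$, let $g_j$ be the sign of $r_j(z^*)$. For $j\notin\Omega$, work backward through the stages and set
\[
g_j=-\frac{z_j^*}{2}+\frac1{\omega_j}\sum_{i:\,c(i)>c(j)}\omega_ig_i\,\partial_j\theta_i(z^*).
\]
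Since $|z_j^*|\le1$ for these pixels, induction and \eqref{eq:tail} give $|g_j|\le\frac34$. Since $r_j(z^*)=0$ for these pixels, $s_g(z^*)=s(z^*)$. The convex function $s_g$ lies below $s$, so $u^*=\nabla s_g(z^*)$ is a subgradient of $s$ at $z^*$. By the choice of $g$, the vector $u^*$ vanishes outside $\Omega$. Therefore $z^*$ solves \eqref{eq:map}.

For result 2, let $w^{(k)}$ be the input of $H$ in iteration $k$. Then \eqref{eq:pnp} is equivalent to
\[
w^{(k+1)}=\tfrac12w^{(k)}+\tfrac12(2F-I)(2H-I)w^{(k)} .
\]
The point $w^*=z^*+u^*$ is fixed, because $H(w^*)=z^*$ and $F(z^*-u^*)=z^*$. Strong convexity gives
\begin{multline*}
\|(2H-I)w-(2H-I)w^*\|^2\\ \le\|w-w^*\|^2-4\mu\|H(w)-z^*\|^2 .
\end{multline*}
The reflection $2F-I$ is an isometry, so
\[
\|w^{(k+1)}-w^*\|^2\le\|w^{(k)}-w^*\|^2-2\mu\|v^{(k)}-z^*\|^2 .
\]
The entries of $w^{(1)}-w^*$ have magnitude at most $2$ outside $\Omega$, and $|u_j^*|\le\frac74\delta$ on $\Omega$. Summing over $k$ gives the bound $4N/(2\mu)=8N\delta^{-J}$.

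For result 3, the smoothed prior is
\[
s^\gamma=\max_g\Big\{s_g+\gamma\sum_i\omega_i\sqrt{1-g_i^2}\Big\}.
\]
It is $\mu$-strongly convex and satisfies $s\le s^\gamma\le s+N\gamma$. Its interpolant $z^\gamma$ therefore obeys
\[
\tfrac\mu2\|z^\gamma-z^*\|^2\le s(z^\gamma)-s(z^*)\le s^\gamma(z^*)-s(z^*)\le N\gamma .
\]
This completes the proof. \qed

\section{Proof of the Upper Bound}
\label{app:upper}

We prove results 1 and 2 of Theorem~\ref{thm:main}. After rescaling, all pixels of $X$ and $Y$ lie in $[-\frac12,\frac12]$.

We first choose the stages. For a fixed assignment $c$, predict each missing $X_i$ by its conditional mean given the samples in earlier stages. Now draw the $c(i)$ independently and uniformly from $\{1,\dots,J\}$. Given $c(i)=j$, each other pixel is both earlier and sampled with probability $p(j-1)/J$, independently. The error, averaged over $c$, is thus
\[
\frac{1-p}{J}\sum_{j=1}^Je\Big(\frac{p(j-1)}{J}\Big)\le(1-p)\Big(\bar e(p)+\frac{e(0)}J\Big),
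\]
because $e$ is nonincreasing. Fix an assignment that does at least this well.

These predictions use the mask, whereas $\theta_i$ may use only the image. We therefore make the mask readable from the pixel values. Let $\mathcal A$ be the finite set of values taken by pixels of $Y$. Take $\Delta\le\frac14$ so small that distinct points of $\mathcal A$ are at least $4\Delta$ apart. Let $\mathcal P$ be the set of multiples of $\Delta$ in $[-1,1]$ at distance at least $\Delta$ from $\mathcal A$. No three consecutive multiples are excluded, so every point of $[-\frac12,\frac12]$ is within $2\Delta$ of $\mathcal P$.

Round each conditional mean to $\mathcal P$. By orthogonality, this adds at most $4\Delta^2$ to the mean squared error of a missing pixel. An earlier pixel now has its value in $\mathcal A$ if it was sampled, and in $\mathcal P$ otherwise. So the rounded prediction is a function $m_i(b)$ of the vector $b$ of earlier pixel values alone. The possible vectors $b$ form a finite $\Delta$-separated set.

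Fix a smooth $\chi:\R\to[0,1]$ with $\chi(0)=1$ and $\chi=0$ on $[1,\infty)$, and define
\[
\theta_i(z)=\sum_bm_i(b)\,\chi\big(9\|z'-b\|^2/\Delta^2\big),
\]
where $z'$ lists the pixels of $z$ in stages before $c(i)$. The bumps have disjoint supports. Hence Theorem~\ref{thm:seq} applies with $L=C/\Delta^2$ for an absolute constant $C$, and gives a prior with
\[
\Err_s(p)\le(1-p)\big(\bar e(p)+e(0)/J+4N\Delta^2\big).
\]
Take $J$ large and $\Delta$ small, and then smooth with a small $\gamma$. This proves result 1. Result 2 follows from Lemma~\ref{lem:dsg} and the convergence statement in Section~\ref{sec:framework}. \qed

\section{Proof of the Lower Bound}
\label{app:lower}

We prove result 3 of Theorem~\ref{thm:main}. We first build a block of $n$ pixels that is determined by any $k$ of them, and then combine blocks to match the curve $f$.

Fix $1\le k\le n$. Let $\Phi$ be the distribution function of the Laplace density $\frac12e^{-|t|}$, whose variance is $2$. Define
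\[
Q=\{\Phi^{-1}((j-\tfrac12)/G):1\le j\le G\},
\]
and let $\lambda$ denote the uniform probability on any power of $Q$. On $Q$, it gives each half-line its Laplace probability to within $1/(2G)$. Its mean is zero, its fourth moment is bounded, and its variance $V_G$ tends to $2$.

Draw $M=\lceil G^{k-1/2}\rceil$ independent points of $Q^n$ from $\lambda$, and let $\lambda_M$ be their empirical distribution. Limits below are taken as $G\to\infty$ through the factorials, with $n$ and $k$ fixed.

Call a subset of $Q^n$ \emph{slice-convex} if it has the form
\[
\{x:x_{A\setminus B}\in K(x_B)\},
\]
where $B\subsetneq A\subseteq\{1,\dots,n\}$, $|B|\le k-1$, and each $K(x_B)$ is convex.

\begin{lemma}
\label{lem:uniform}
Fix $\nu$. Then $\sup_D|\lambda_M(D)-\lambda(D)|\to0$ in probability, where $D$ ranges over the Boolean combinations of at most $\nu$ slice-convex sets.
\end{lemma}

\begin{proof}
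Split $Q$ into $b$ consecutive runs of equal size. In dimension $m\le n$, the products of their convex hulls form $b^m$ disjoint boxes. Say that a convex set $K$ cuts a box if the box meets both $K$ and its complement.

A cut box contains a boundary point of $K$. Label the box by the signs $\tau\in\{-1,1\}^m$ of an outward normal at that point, counting zero as positive. A box strictly beyond it in every coordinate, in the direction $\tau$, misses $K$. So each of the at most $mb^{m-1}$ diagonals in direction $\tau$ holds at most one cut box with label $\tau$. The cut boxes thus have $\lambda$-measure at most $n2^n/b$.

Call a set simple if it has the slice form above with each $K(x_B)$ a union of boxes. Every slice-convex set $C$ lies between simple sets $C^-\subseteq C^+$ with $\lambda(C^+\setminus C^-)\le n2^n/b$. For fixed $b$, there are only $\exp(O(G^{k-1}))$ Boolean combinations of $2\nu$ simple sets. Since $M/G^{k-1}\to\infty$, Hoeffding's inequality and a union bound give uniform convergence on these combinations.

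Replacing each $C$ by $C^-$ changes $D$ only inside the union of the sets $C^+\setminus C^-$, which is itself such a combination. The supremum is therefore at most $2\nu n2^n/b+o(1)$ in probability. Since $b$ is arbitrary, the lemma follows.
\end{proof}

We use the Loomis--Whitney inequality \cite{loomis} in its counting form. If $D\subseteq Q^m$ with $m\ge2$, and $\pi_i$ deletes coordinate $i$, then
\begin{equation}
\label{eq:lw}
\lambda(D)^{m-1}\le\prod_{i=1}^m\lambda(\pi_iD).
\end{equation}

\begin{lemma}
\label{lem:block}
For every $\eta>0$, there is a noise-free source $X$ in $\R^n$ with the following properties:
\begin{enumerate}
\item For $i\notin\Omega$, the quantity $\E\Var(X_i\mid X_\Omega)$ is within $\eta$ of $2$ if $|\Omega|<k$, and is at most $\eta$ otherwise.
\item For every finite strongly convex $s$ and every nonempty set of pixels $A$,
\[
\sum_{i\in A}\E\big(\hat x_{s,i}(A\setminus\{i\},X)-X_i\big)^2\ge2\min(k,|A|)-\eta .
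\]
\end{enumerate}
\end{lemma}

\begin{proof}
Let $X$ have law $\lambda_M$. We show that both properties hold with probability tending to one over the draw of the $M$ points.

For property 1, note first that $\E X_i^2\to2$ in probability. Group the $M$ points by their values on $\Omega$. Their $i$th coordinates are centered, independent of each other, and independent of the grouping. If $|\Omega|<k$, there are at most $G^{k-1}$ groups, so $\E(\E[X_i\mid X_\Omega])^2$ has mean at most $V_GG^{k-1}/M\to0$. If $|\Omega|\ge k$, a given point shares its group with probability at most $M/G^k$, so $\E\Var(X_i\mid X_\Omega)$ has mean at most $V_GM/G^k\to0$.

We prove property 2 in four steps. Fix $s$ and $A$, put $\kappa=\min(k,|A|)$, and let $h\ge2$ be an integer.

\emph{Step 1: an interval that contains the prediction.} The function $s_A(x)=\min\{s(z):z_A=x\}$ is finite and strongly convex on $\R^A$. The prediction of pixel $i$ from $x_{A\setminus\{i\}}$ is the minimizer of $s_A$ on the line $x+\R\mathbf e_i$, where $\mathbf e_i$ is the $i$th unit vector.

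Take $B\subset A$ with $|B|=\kappa-1$ and fix $x_B\in Q^B$. On this slice, $s_A$ is a strongly convex function of $m=|A|-|B|\ge1$ variables. A level set meets each line in at most two points, so it has $\lambda$-measure at most $2/G$. We can therefore choose
\[
\emptyset=K_0\subset K_1\subseteq\dots\subseteq K_h=\R^m
\]
with $K_1,\dots,K_{h-1}$ nonempty sublevel sets and
\begin{equation}
\label{eq:shell}
\lambda(K_j\setminus K_{j-1})\le1/h+2/G .
\end{equation}
For $i\in A\setminus B$, intersect the line $x+\R\mathbf e_i$ with the first $K_j$ that it meets. Let $I_i^B$ be the resulting closed interval of values of coordinate $i$. Put $I_i=\bigcap_{B\not\ni i}I_i^B$. These intervals contain the prediction of pixel $i$, and they do not depend on $x_i$.

\emph{Step 2: at least $\kappa$ pixels lie outside their intervals.} On one slice, let $D_j$ be the set of grid points $x\in K_j$ for which all $m$ coordinate lines through $x$ miss $K_{j-1}$. If $x_i\in I_i^B$ for every $i\in A\setminus B$, then $x$ lies in some $D_j$.

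For each $i$, the sets $\pi_iD_j$ are disjoint as $j$ varies, because a line determines the first $K_j$ that it meets. For $m\ge2$, \eqref{eq:lw} and the arithmetic--geometric mean inequality give
\[
\sum_j\lambda(D_j)^{1-1/m}\le\frac1m\sum_i\sum_j\lambda(\pi_iD_j)\le1 .
\]
Since $D_j\subseteq K_j\setminus K_{j-1}$, \eqref{eq:shell} now yields, for $G\ge4$,
\[
\sum_j\lambda(D_j)\le\beta:=(1/h+2/G)^{1/n}.
\]
For $m=1$, only $D_1$ is nonempty and the same bound holds.

If fewer than $\kappa$ pixels satisfy $x_i\notin I_i$, they are all contained in some $B$, and $x$ lies in one of the sets $D_j$ for that $B$. Averaging over slices and summing over $B$ shows that this has probability at most $2^n\beta$. Hence
\begin{equation}
\label{eq:count}
\sum_{i\in A}\lambda(x_i\notin I_i)\ge\kappa(1-2^n\beta).
\end{equation}

\emph{Step 3: the size of each error.} The Laplace law satisfies $1-\Phi(u+t)\ge e^{-t}(1-\Phi(u))$ for all $u\in\R$ and $t\ge0$, and likewise in its left tail. Conditioning on the coordinates other than $i$, we obtain
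\begin{equation}
\label{eq:overshoot}
\lambda\big(\dist(x_i,I_i)>t\big)\ge e^{-t}\lambda(x_i\notin I_i)-2/G .
\end{equation}

\emph{Step 4: passage to the source.} The intervals $I_i^B$ have a common point, so $\dist(x_i,I_i)=\max_B\dist(x_i,I_i^B)$. On each slice, the event $\dist(x_i,I_i^B)>t$ equals
\[
\bigcup_{j=1}^h\Big((K_j+\R\mathbf e_i)\setminus(K_j+[-t,t]\mathbf e_i)\Big).
\]
So the event in \eqref{eq:overshoot} is a Boolean combination of at most $2^{n+1}h$ slice-convex sets. By Lemma~\ref{lem:uniform}, its $\lambda$- and $\lambda_M$-measures differ by at most a quantity $\zeta$ that tends to zero in probability and does not depend on $s$, $A$, $i$ or $t$.

Integrate \eqref{eq:overshoot} against $2t\,dt$ over $[0,T]$ and use \eqref{eq:count}. The sum in property 2 is at least
\[
\kappa(1-2^n\beta)\int_0^T2te^{-t}\,dt-nT^2(2/G+\zeta).
\]
The integral tends to $2$ as $T\to\infty$. Choose $T$, then $h$, and then $G$ large.
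\end{proof}

Using these lemmas, we now prove result 3.

\emph{Proof:} It suffices to treat finite strongly convex priors. Indeed, suppose that $s$ has finite error. Replace it by
\[
\min_w\{s(w)+\|z-w\|^2/(2\alpha)\}+\gamma\|z\|^2 .
\]
As $\alpha\downarrow0$, these functions increase to $s+\gamma\|\cdot\|^2$, and their constrained minimizers converge to its constrained minimizer. As $\gamma\downarrow0$, that point converges to the least-norm solution of \eqref{eq:map}. There are finitely many masks and images, so the errors converge too.

Consider one block from Lemma~\ref{lem:block}. By property 1, its Bayes curve is within $n\eta$ of
\[
b_k(q)=2n\,\Prb\{\Bin(n-1,q)<k\}.
\]
For $i\in A$, the mask $A\setminus\{i\}$ is $(1-p)/p$ times as likely as the mask $A$. Also $\Prb\{\Omega_p\ne\emptyset\}\le np$. Property 2 therefore gives
\begin{align}
\Err_s(p)&\ge\frac{1-p}{p}\,2\,\E\min(k,\Bin(n,p))-n\eta\nonumber\\
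&=\frac{1-p}{p}\int_0^pb_k(q)\,dq-n\eta .\label{eq:oneblock}
\end{align}
The equality holds because the derivative of $2\,\E\min(k,\Bin(n,q))$ with respect to $q$ is $b_k(q)$.

Next choose $n\ge2$ so that the Bernstein polynomial
\[
\tilde f(q)=\E f\big(\Bin(n-1,q)/(n-1)\big)
\]
is uniformly within $\epsilon/2$ of $f$. Put $a_k=f(\frac{k-1}{n-1})-f(\frac k{n-1})$ for $k<n$, and $a_n=f(1)$. These numbers are nonnegative, they sum to $f(0)$, and $\tilde f=\sum_ka_kb_k/(2n)$. The case $f=0$ is trivial. Otherwise, form an image from independent blocks, one for each $k$ with $a_k>0$, and multiply block $k$ by $\sqrt{a_k/(2n)}$.

The Bayes curves of independent blocks add, so $|e-\tilde f|\le\eta f(0)/2$. To bound the error of $s$ on one block, condition on the mask and the samples outside it. Fixing those samples and minimizing $s$ over the other outside pixels leaves a finite strongly convex prior on the block, with the same interpolant there. Thus \eqref{eq:oneblock} applies to each block after scaling. Summing over the blocks gives
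\[
\Err_s(p)\ge(1-p)\bar e(p)-\eta f(0)
\]
for all $p\in(0,1)$. Taking $\eta=\epsilon/f(0)$ completes the proof. \qed

\section{Proof of the Denoising Bound}
\label{app:denoise}

A set function $\Gamma$ is submodular if the increment $\Gamma(S\mid T)=\Gamma(S\cup T)-\Gamma(T)$ does not increase as $T$ grows outside $S$. Equivalently, $\Gamma(S\cup T)+\Gamma(S\cap T)\le\Gamma(S)+\Gamma(T)$.

\begin{lemma}
\label{lem:array}
Let $V$ be a rectangular array with an even number $d$ of rows. Let $\Gamma\ge0$ be submodular on $V$, with $\Gamma\le m$ on every union of rows and on every union of columns. Then $\E\,\Gamma(A)\le8m$ for a uniformly random subset $A$ of $V$.
\end{lemma}

\begin{proof}
List the rows in a random order $R_1,\dots,R_d$. Let $U_j$ be the union of the first $j$ rows, and put $P=U_{d/2}$. Let $C$ be an independent, uniformly random union of columns. For $j>d/2$, submodularity gives
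\[
\Gamma\big(A\cap R_j\mid P\cup(A\cap U_{j-1})\big)\le\Gamma(A\cap R_j\mid P).
\]
The right side has the same mean as $\Gamma(C\cap R_j\mid P)$, because $C\cap R_j$ is a uniform subset of $R_j$. Applying submodularity to the increments of $R_j\setminus C$ and of $R_j\cap C$ gives
\begin{multline*}
\Gamma(C\cap R_j\mid P)\le\Gamma\big(C\cap R_j\mid P\cup(C\cap U_{j-1})\big)\\
+\Gamma(R_j\mid P)-\Gamma(R_j\mid U_{j-1}).
\end{multline*}
Sum over $j>d/2$. The increments telescope, and we obtain
\begin{multline*}
\E\,\Gamma(P\cup A)\le\E\,\Gamma(P\cup C)+\sum_{j>d/2}\E\,\Gamma(R_j\mid P)\\
+\E\,\Gamma(P)-\Gamma(V).
\end{multline*}
By symmetry and submodularity, $\E\,\Gamma(R_j\mid P)\le\E\,\Gamma(R_i\mid U_{i-1})$ for $i\le d/2<j$. So the sum is at most $\E\,\Gamma(P)\le m$. Also $\Gamma(P\cup C)\le2m$. Hence $\E\,\Gamma(P\cup A)\le4m$.

The set $V\setminus P$ has the same law as $P$, and $A$ is the intersection of $P\cup A$ with $(V\setminus P)\cup A$. Therefore $\E\,\Gamma(A)\le8m$.
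\end{proof}

We also use Talagrand's inequality \cite{talagrand}: a random vector whose law has relative entropy $D$ with respect to $\mathcal N(0,\sigma^2I)$ can be coupled to that Gaussian with mean squared distance at most $2\sigma^2D$.

\emph{Proof of Theorem~\ref{thm:denoise}:} Let $\rho^2$ be the maximum in the theorem. The hypothesis implies that $H$ is non-expansive. It also holds for $\bar H(y)=\E H(y+\sigma Z)$. The matrix $I-\nabla\bar H$ is symmetric and positive semidefinite, with nonpositive off-diagonal entries. So there is a convex function $\Psi\ge0$, with nonpositive mixed second derivatives, such that
\[
\Psi(0)=0,\qquad\nabla\Psi(y)=y-\bar H(y)+\bar H(0).
\]
For $x\in\mathcal X_\ell$, Jensen's inequality gives $\|\nabla\Psi(x)\|\le2\rho\sqrt N$. Convexity then gives $\Psi(x)\le\langle\nabla\Psi(x),x\rangle\le2aN\rho$.

By the Chinese remainder theorem, each residue class of pixels modulo $\ell$ meets each class modulo $\ell+1$ in exactly one pixel. Regard the classes for the even modulus as rows and the others as columns. The function $\Gamma(A)=\Psi(2a\one_A-a\one)$ is submodular, and Lemma~\ref{lem:array} applies with $m=2aN\rho$. If $\xi$ is a vector of independent random signs and $\psi(t)=\E\,\Psi(t\xi)$, we conclude that
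\begin{equation}
\label{eq:psi}
\psi(a)\le16aN\rho .
\end{equation}

In each pixel, the likelihood ratio of $t\xi+\sigma Z$ to $\sigma Z$ has second moment $\cosh(t^2/\sigma^2)$ under the law of $\sigma Z$. The relative entropy per pixel is therefore at most $\ln\cosh(t^2/\sigma^2)\le t^4/(2\sigma^4)$. Talagrand's inequality, non-expansiveness, and the error bound at the zero image give
\[
\big(\E\|H(t\xi+\sigma Z)\|^2\big)^{1/2}\le\sqrt N\,(\rho+t^2/\sigma).
\]
It follows that
\[
\psi'(t)=Nt-\E\langle\bar H(t\xi),\xi\rangle\ge N(t-t^2/\sigma-\rho).
\]
Take $t=\min(a,\sigma)/2$. The function $\psi$ is convex with minimum $\psi(0)=0$, so
\[
\psi(a)\ge\frac a2\,\psi'(t)\ge\frac{aN}2\Big(\frac{\min(a,\sigma)}4-\rho\Big).
\]
Comparison with \eqref{eq:psi} yields $\min(a,\sigma)\le132\rho$. \qed

\end{document}
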